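# Limits of lift-and-project for 0-1 knapsack sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider lift-and-project operators that choose a lifting after reading $\beta$ bits per coefficient of a knapsack, and then multiply a single knapsack row by $M$ multipliers. We show that accuracy $\epsilon$ requires $\beta+\log(M+1)=\Omega(\epsilon^{-1}\log(\epsilon n))$, for $28/n\le\epsilon\le1/8$ and over any convex cone. For the minimum knapsack problem, a subexponential gap already requires $\beta+\log(M+1)=\Omega(n)$. When only multipliers are counted, both bounds are tight up to constant factors and an additive $O(\log n)$. Linear operators of this kind with subexponential size must read $\Omega(n)$ bits in total to achieve any fixed gap below 2. These results prove precise forms of a conjecture of Bienstock.

**Keywords:** Integer Programming, Lift-and-Project, Disjunctive Programming, Lower Bounds.

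## 1 Introduction

For $a=(a_0,\dots,a_n)\ge0$, let
$$\mathcal F(a)=\Big\{x\in\{0,1\}^n:\ \sum_{j=1}^n a_jx_j\le a_0\Big\}.$$

A *lifting* with $M\ge1$ *multipliers* consists of a map $u:\{0,1\}^n\to\mathbb R^M$ and a convex set $K\subseteq\mathbb R^n\times(\mathbb R^M)^{n+1}$. The lift of a 0-1 point $x$ is
$$\hat x=(x;\ u(x),\ x_1u(x),\dots,x_nu(x)).$$
An *operator* assigns three objects to every knapsack in $n$ variables:

(a) a lifting $(u,K)$ with $\hat x\in K$ for all $x\in\mathcal F(a)$;

(b) a *row* $g(x)=g_0+\sum_jg_jx_j\ge0$ whose set of 0-1 solutions is $\mathcal F(a)$;

(c) a convex cone $\mathcal C\subseteq\mathbb R^M$ containing $0$ and $u(x)$ for all $x\in\mathcal F(a)$.

Linearizing the condition $g(x)u(x)\in\mathcal C$ gives the following relaxation of $\mathcal F(a)$:
$$R(a)=\Big\{x:\ \exists z\text{ with }(x;z_0,\dots,z_n)\in K,\ \ \sum_{j=0}^ng_jz_j\in\mathcal C\Big\}.\tag{1}$$

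The operator *reads $\beta$ bits per coefficient* if it uses at most $2^{\beta n}$ different liftings. The bits may be any function of $a$. The row and the cone may depend on $a$ at no charge. The operator has *accuracy* $\epsilon$ if, for all $a$ and all $w\ge0$,
$$\max\{w^Tx:x\in\mathcal F(a)\}\ \ge\ (1-\epsilon)\sup\{w^Tx:x\in R(a)\}.$$

Operators for the minimum knapsack problem, with constraint $\sum_ja_jx_j\ge a_0$, are defined in the same way. Their *gap* is the supremum of the ratio between the integer and relaxed minima, over feasible instances and $w\ge0$. All logarithms are to base 2.

**Theorem 1.1** *Consider an operator with at most $M$ multipliers that reads $\beta$ bits per coefficient.*

*(i) If it has accuracy $\epsilon$, where $28/n\le\epsilon\le1/8$, then*
$$\beta+\log(M+1)\ \ge\ \frac{\log(\epsilon n)}{512\,\epsilon}.$$

*(ii) There is an absolute constant $c>0$ such that, for large $n$, an operator for minimum knapsack with gap at most $2^{cn}$ has $\beta+\log(M+1)\ge cn$.*

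*Both bounds already hold on knapsacks with $O(n)$-bit integer coefficients.*

An operator is *linear of size $s$* if $\mathcal C=\mathbb R_+^M$ and $K$ is a projection of a polyhedron with at most $s-M$ inequalities.

**Theorem 1.2** *Fix $0<\epsilon<1/2$. Every linear operator of size $s$ and accuracy $\epsilon$ has $\beta n+\log s=\Omega(n)$. There is such an operator with $\beta=1$ and $s=n^{O(1/\epsilon)}$.*

An operator is *plain* if it uses the given row, $g(x)=a_0-\sum_ja_jx_j$, with the opposite sign for minimum knapsack. For plain operators we also find the leading constants. Throughout, $H=\lceil1/\epsilon\rceil$.

**Theorem 1.3** *Consider a plain operator, defined for all rational data.*

*(i) Suppose it has accuracy $\epsilon\le1/2$ and $n\ge4H$. With $\Lambda=\log(n/H)$,*
$$\beta+\log(M+1)\ \ge\ (H-2)(\Lambda-\log\Lambda-2).$$

*(ii) Suppose it has accuracy $1/n$, or is an operator for minimum knapsack with finite gap. Then*
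$$\beta+\log(M+1)\ \ge\ n-O(\log n).$$

**Theorem 1.4** *For every $M\ge2$ there are plain operators, given by disjunctions with at most $M$ terms, with*

*(i) accuracy $\epsilon$ and $\beta\le\max\{0,\ H\log(en/H)-\log M\}+O(\log n)$, whenever $H\le n$;*

*(ii) $R(a)$ equal to the integer hull, for either problem, and $\beta\le\max\{0,\ n-\log M\}+O(\log n)$.*

Theorem 1.4 bounds the number of terms only. One of its terms need not have a small description.

### 1.1 Motivation

Van Vyve and Wolsey [19] asked for approximate knapsack formulations of size polynomial in $n$ and/or $1/\epsilon$. Bienstock [4] obtained size $n^{O(1/\epsilon)}$ from a disjunction over the $H$ heaviest items of a solution. He observed that the standard operators [12, 15, 18] choose their liftings without regard to the numerical values of the coefficients, and conjectured that using these values is necessary.

The evidence since then has been mixed. Karlin, Mathieu and Nguyen [10] showed that the Sherali–Adams gap stays near 2 for a linear number of levels, whereas $O(1/\epsilon)$ levels of the Lasserre hierarchy give accuracy $\epsilon$. The semidefinite Lovász–Schrijver operator also succeeds for fixed $\epsilon$ [7]. Thus the conjecture is false if semidefinite constraints are allowed and $\epsilon$ is fixed. For minimum knapsack, the Lasserre gap can be unbounded even at level $n-1$ [11], while a construction that uses the full coefficients achieves gap $2+\epsilon$ in quasi-polynomial size [3].

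Our results show that, for operators of the form (1), the conjecture holds in three settings.

- **Linear operators.** No fixed lifting of subexponential size achieves a constant gap below 2. One bit per coefficient is enough for gap $1+\epsilon$.
- **Fully polynomial size.** Sorting the weights, or rounding them to $O(\log(n/\epsilon))$ bits, cannot lead to $(n/\epsilon)^{O(1)}$ multipliers. At $\epsilon=n^{-1/2}$, for example, this requires $\beta=\Omega(\sqrt n\log n)$. For fixed $\epsilon$, a plain operator that knows only the order of the weights needs $n^{H-3-o(1)}$ multipliers. The disjunction in [4] has $O(n^H)$ terms.
- **Minimum knapsack.** A plain operator with $2^{o(n)}$ multipliers and finite gap must read $(1-o(1))n^2$ bits. There are at most $2^{n^2}$ threshold functions for $n\ge2$, so this is asymptotically as many bits as are needed to specify the feasible set.

Au and Tunçel [1] prove rank bounds for classes of operators that include Sherali–Adams. Those results concern structured liftings, whereas $u$ here is arbitrary and may depend on the instance. Bounds for arbitrary linear and semidefinite liftings are known when the feasible set is fixed and the objective varies [5, 6, 13]. We use the main lemma of [5] for Theorem 1.2. Theorems 1.1 and 1.3 place no restriction on the complexity of $K$ or $\mathcal C$, and need different arguments.

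### 1.2 The standard procedures as operators

Let $Q^1,\dots,Q^M$ be polytopes covering the feasible points. Put $u_i(x)=1$ if $Q^i$ is the first term containing $x$, and $u_i(x)=0$ otherwise. Take $\mathcal C=\mathbb R_+^M$, and let $K$ be Balas's homogenized formulation of the disjunction [2]. Then (1) becomes
$$R(a)=\operatorname{conv}\bigcup_{i=1}^M\big(Q^i\cap\{x:g(x)\ge0\}\big).$$
The terms in [4] are faces of the cube determined by the order of the weights, so there $\beta\le\log n$.

For Sherali–Adams, the multipliers are products of factors $x_j$ and $1-x_j$. For Lasserre, $u(x)$ is the matrix of pairwise products of monomials and $\mathcal C$ is the semidefinite cone. Both have $\beta=0$.

Products of the row with itself are captured by taking monomials as multipliers and letting $\mathcal C$ be generated by $u(\mathcal F(a))$. Such procedures are covered by Theorems 1.1 and 1.3, but not by Theorem 1.2. Finally, (b) allows coefficient tightening, rounding of the right-hand side, and any other replacement of the row by an equivalent one.

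We identify 0-1 vectors with their supports and write $a(S)=\sum_{j\in S}a_j$. The substitution $x_j\mapsto1-x_j$, $z_j\mapsto z_0-z_j$ turns an operator for minimum knapsack into one for the sets $\mathcal F(a)$ with $a_0\le\sum_ja_j$. We always work after this substitution, so that the minimization objective is $w^T(\mathbf 1-x)$.

## 2 The construction

To cut off a point that is barely infeasible, an operator needs a combination of multipliers that is large there and small at all comfortably feasible points. Barely infeasible points are used against the Lasserre hierarchy in [11]. The following lemma applies the idea to every operator.

**Lemma 2.1** *Let $p$ be a 0-1 point with $\hat p\in K$ and $g(p)<0$. Suppose that $u(p)=\sum_{x\in Y}\alpha_xu(x)$, where $Y$ is a set of 0-1 points with $g(x)>0$. Then $R(a)$ contains a point $(1-\lambda)p+\lambda y$ with $y\in[0,1]^n$ and*
$$0\le\lambda\le|g(p)|\sum_{x\in Y}\frac{|\alpha_x|}{g(x)}.$$

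*Proof.* Give $\hat p$ weight 1, and give each $\hat x$, $x\in Y$, weight $\mu_x=|g(p)||\alpha_x|/g(x)$. The weighted average belongs to $K$. It satisfies the cone constraint in (1), because
$$g(p)u(p)+\sum_x\mu_xg(x)u(x)=|g(p)|\sum_x(|\alpha_x|-\alpha_x)u(x)\in\mathcal C.\qquad\blacksquare$$

We will find $M+1$ knapsacks with a common lifting, together with $M+1$ points. Each point will be barely infeasible for its own knapsack and comfortably feasible for all the others. A linear dependence among their multiplier vectors then makes Lemma 2.1 applicable.

The knapsacks will be found at a digit position about which the operator has read little. Some auxiliary items will ensure that no equivalent row improves the margins.

### 2.1 Formal description

Let $k\ge1$ be an integer such that $q=\lfloor n/(14k)\rfloor\ge16$. Then $14kq\le n\le20kq$. Put
$$h=kq,\qquad B=\Big\lfloor\frac k2\log q\Big\rfloor,\qquad b=q^{2k}-1,\qquad a_0=2^hb.$$
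For each 0-1 matrix $D$ with rows $0,\dots,B-1$ and $10kq$ columns, define a knapsack with capacity $a_0$ and the following items.

(a) There are $10kq$ *free* items. Item $j$ has weight $2^hd_j$, where $d_j=\sum_sD_{sj}4^s$.

(b) There are $2kq$ *filler* items, of weights $2^hiq^l$ for $0\le i<q$ and $0\le l<2k$.

(c) For $0\le l<h$, there is an item $t_l$ of weight $2^l$ and an item $t'_l$ of weight $a_0-2^l+1$.

All remaining items have weight zero. Every coefficient has $O(n)$ bits.

**Lemma 2.2** *Let $g$ be any row for one of these knapsacks, and put $c_l=-g_{t_l}$. Then $c_0>0$ and $c_{h-1}\ge2^{h-2}c_0$.*

*Proof.* The set $\{t'_l,t_0,\dots,t_{l-1}\}$ is feasible and $\{t'_l,t_l\}$ is not. Hence $c_l>c_0+\dots+c_{l-1}$ for every $l\ge0$. ■

**Lemma 2.3** *Suppose that $\beta+\log(M+1)<\frac k{16}\log q$. Then one of these knapsacks has an infeasible point $p$ with at most $4k$ ones, and a point $x\in R(a)$ with $x\ge(1-2^{-h/2})p$.*

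*Proof.* Since $B\ge\frac k4\log q$ and $n\le20kq$, we have $\beta n<5kqB$. There are $2^{10kqB}$ matrices, so more than $2^{5kqB}$ of them share a lifting $(u,K)$.

Expose the rows of these matrices in the order $B-1,\dots,0$. Some step must offer more than $2^{5kq}$ choices. Thus there are an index $s$ and a subfamily whose matrices agree in all rows of index greater than $s$ and take more than $2^{5kq}$ values in row $s$.

The Sauer–Shelah lemma [17] says that a family of more than $\sum_{i<t}\binom mi$ subsets of an $m$-set realizes all $2^t$ patterns on some $t$ elements. Here
$$\sum_{i<kq}\binom{10kq}i\le(10e)^{kq}<2^{5kq}.$$
Hence row $s$ realizes every pattern on some set $J$ of $kq$ free items.

Split $J$ into $k$ groups of $q$ items, and consider the $q^k$ sets with one item from each group. Each of them shares more than $k/2$ items with at most $2^kq^{k/2}$ of these sets. Greedy selection therefore gives at least
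$$(q/4)^{k/2}\ge q^{k/4}\ge M+1$$
sets whose pairwise intersections have size at most $k/2$. Call $M+1$ of them $V^0,\dots,V^M$.

For each $i$, choose a knapsack $a^i$ in the subfamily whose row $s$ has support $V^i$ within $J$. Let $d^i$ be its vector from (a). For $j\ne i$,
$$d^i(V^i)-d^j(V^i)\ \ge\ \frac k2\,4^s-k\,\frac{4^s-1}3\ >\ 0.\tag{2}$$

We have $d^i(V^i)\le kq^k/3\le b$. Using base-$q$ digits, choose at most $2k$ fillers of total weight $2^h(b-d^i(V^i))$. Let $p^i$ consist of $V^i$, these fillers, and $t_0$. It has at most $3k+1\le4k$ items.

In $a^j$, the set $p^j$ has weight $a_0+1$, so it is infeasible and becomes feasible when $t_0$ is removed. For $i\ne j$, inequality (2) shows that $p^i\cup\{t_{h-1}\}$ has weight at most
$$2^h(b-1)+1+2^{h-1}\le a_0$$
in $a^j$. Applying Lemma 2.2 to the row $g^j$ chosen for $a^j$, we obtain
$$g^j(p^j)<0,\qquad g^j(p^i)\ge2^{h-2}|g^j(p^j)|\quad(i\ne j).\tag{3}$$
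Each $p^j$ is feasible for another knapsack with the same lifting, so $\hat p^j\in K$.

The $M+1$ vectors $u(p^i)$ are linearly dependent. Dividing a dependence by a coefficient of largest absolute value gives, for some $j$,
$$u(p^j)=\sum_{i\ne j}\alpha_iu(p^i),\qquad|\alpha_i|\le1.$$
By (3), Lemma 2.1 applies to $a^j$ and $p^j$ with
$$\lambda\le M2^{2-h}\le q^{k/4}2^{2-h}\le2^{-h/2}.\qquad\blacksquare$$

*Proof of Theorem 1.1.* (i) Take $k=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$. Then $q\ge\lfloor4\epsilon n/7\rfloor\ge\max\{16,\sqrt{\epsilon n}\}$. If the claimed bound fails, Lemma 2.3 applies.

Use the objective $w=p$. No feasible set contains $p$, so the integer optimum is at most
$$|p|-1\le\Big(1-\frac1{4k}\Big)|p|.$$
On the other hand, $\epsilon\le1/(8k)$ and $2^{-h/2}<1/(8k)$, which gives
$$(1-\epsilon)w^Tx>\Big(1-\frac1{4k}\Big)|p|.$$
This contradicts accuracy $\epsilon$.

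(ii) Take $k=\lfloor n/224\rfloor$, so that $q\ge16$. If $\beta+\log(M+1)<k/4$, Lemma 2.3 applies. The function $p^T(\mathbf1-x)$ is at least 1 at every feasible point, and at most $n2^{-h/2}$ at a point of the relaxation. Since $h\ge n/20$, the gap is at least $2^{n/40}/n$. ■

## 3 Linear operators

We use the following form of Razborov's corruption lemma, due to Braun, Fiorini, Pokutta and Steurer [5].

**Lemma 3.1** *Let $m=4\ell-1$. For $i=0,1$, let $E_i$ denote the average over pairs $(C,x)$ of $\ell$-subsets of an $m$-set with $|C\cap x|=i$. Let $X(C,x)=f(C)f'(x)$, where $f,f'\ge0$, and suppose $X\le1$ on both kinds of pairs. Then, for $0<\gamma<1$,*
$$(1-\gamma)E_0X-E_1X\le2^{-\Omega(\gamma^2\ell)+O(\log\ell)}.$$

*Proof of Theorem 1.2.* Write $\rho=1/(1-\epsilon)=2-\delta$, and put $h=\lceil4/\delta\rceil$ and $\theta=(h-1)/(2h)$.

Set aside a set $U$ of $2h$ items of weight 1. Let $m=4\ell-1$ be as large as possible subject to $m\le n-2h$, and fix $m$ other items. For each $\ell$-subset $C$ of these, form a knapsack with capacity $2h-1$. Items in $C$ have weight $h$, and items outside $C\cup U$ have weight zero.

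Let $g$ be the row chosen for this knapsack, and put $\sigma=-\sum_{j\in U}g_j$. Let $x$ be an $\ell$-subset of the $m$ items. If $x\cap C=\emptyset$, then $x$ is feasible and $x\cup U$ is not, so
$$0\le g(x)<\sigma.\tag{4}$$
If $|x\cap C|\le1$, any $h-1$ items of $U$ can be added to $x$. Averaging over these choices gives
$$g(x)\ge\theta\sigma.\tag{5}$$

A feasible set contains at most one item of $C$. Hence $\sum_{j\in C}x_j\le\rho$ is valid for the relaxation. Apply Farkas' lemma to the lifted linear system and evaluate the resulting identity at the lift of $x$. Any auxiliary variables describing $K$ are fixed once for each lifting and each $x$. For $|x\cap C|\le1$ we get
$$\rho-|x\cap C|=N(C,x)+A(C,x)g(x).\tag{6}$$
Here $A$ is a nonnegative combination of the multipliers, and $N$ is a nonnegative combination of 1 and the slacks of the inequalities describing $K$. The coefficients depend only on $C$.

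It follows that $Z=N+\theta\sigma A$ is a sum of at most $2^{\beta n}(s+1)$ nonnegative products $f(C)f'(x)$. In a product belonging to a given lifting, we set $f(C)=0$ unless $C$ uses that lifting, and $f'(x)=0$ unless $x$ is feasible for some knapsack that uses it.

By (5) and (6), $Z\le\rho-|x\cap C|$. Thus $E_1Z\le1-\delta$, and each product is at most 2 on the relevant pairs. By (4) and (6),
$$E_0Z\ge\theta\rho\ge1-3\delta/4.$$
Consequently $(1-\delta/8)E_0Z-E_1Z\ge\delta/8$. Summing Lemma 3.1 over the products yields $2^{\beta n}(s+1)\ge2^{\Omega(n)}$.

For the upper bound, read the set $J=\{j:a_j>a_0/H\}$. A feasible point has fewer than $H$ ones in $J$. For each set $T$ of fewer than $H$ items outside $J$, form the disjunction whose terms fix all variables in $J\cup T$, with fewer than $H$ ones in $J$. Imposing all these disjunctions gives a linear operator of size $n^{O(H)}$.

Let $w\ge0$ have integer optimum $W$. Any $H$ items outside $J$ fit together, so $T=\{j\notin J:w_j>W/H\}$ has fewer than $H$ elements. Intersect a term of its disjunction with the row. A vertex of the intersection has at most one fractional coordinate, whose profit is at most $W/H$. Rounding it down shows that the relaxation has value at most $(1+1/H)W$. ■

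## 4 Sharp constants

### 4.1 Lower bounds

Consider a plain operator. Given rational weights $a_1,\dots,a_n\ge0$ and a rational $b>0$, look at capacities $b-\eta$ with $\eta>0$. There are finitely many liftings, so one of them is used for arbitrarily small $\eta$. Fix such a lifting and say that it *serves* $(a,b)$.

Extend $u$ to $u^+:\{0,1\}^n\to\mathbb R^{M+1}$ by a last coordinate that equals 0 if $\hat x\in K$ and 1 otherwise.

**Lemma 4.1** *Let $a(v)=b$. Suppose the operator has accuracy $\epsilon<1/|v|$, or is an operator for minimum knapsack with finite gap. Then*
$$u^+(v)\notin\operatorname{span}\{u^+(x):a(x)<b\}.$$

*Proof.* For small $\eta$, the feasible points are those with $a(x)<b$. If the conclusion fails, the last coordinate shows that $\hat v\in K$. Lemma 2.1 then gives points of the relaxations converging to $v$, along a sequence $\eta\to0$. No feasible set contains $v$, so the objective $w=v$ contradicts the guarantee in either problem. ■

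*Proof of Theorem 1.3(i).* Let $m=\lceil n/\Lambda\rceil$ and $b=2^{m+1}$, and give item $i\le m$ weight $2^i$. For each $j>m$, choose an $(H-2)$-subset $S_j$ of $\{1,\dots,m\}$ and put $a_j=b-a(S_j)$.

Lemma 4.1 applies to $S_j\cup\{j\}$, because $\epsilon(H-1)<1$. Fix a lifting and an index $j$, and list the vectors $u^+(S\cup\{j\})$ in increasing order of $a(S)$. The vector for $S_j$ must lie outside the span of its predecessors. At most $M+1$ vectors in the list have this property.

One lifting therefore serves at most $(M+1)^{n-m}$ of the $\binom m{H-2}^{n-m}$ choices. Hence
$$\beta+\log(M+1)\ge\Big(1-\frac mn\Big)\log\binom m{H-2}\ge\Big(1-\frac1\Lambda-\frac1n\Big)(H-2)(\Lambda-\log\Lambda),$$
which implies the claim. ■

For part (ii) we need a larger family. The next lemma follows Zuev's approach to counting threshold functions [20].

**Lemma 4.2** *For large $n$, there are $r<n$ and a family of $2^{n^2-O(n\log n)}$ triples $(a,b,T)$ with the following properties. The weights are positive rationals, $b=\frac12\sum_ja_j$, and $T$ consists of $r$ 0-1 points on the hyperplane $a^Tx=b$. No set $T$ is contained in the hyperplane of another triple.*

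*Proof.* Kahn, Komlós and Szemerédi [9] prove that there is a constant $C\ge1$ with the following property. With probability $1-o(1)$, the linear span of $r=n-C$ independent uniform vectors in $\{\pm1\}^n$ contains no $\pm1$ vectors other than those vectors and their negatives.

With probability $1-o(1)$, moreover, no two of the vectors are within Hamming distance 1, even up to sign. The span then contains no unit vector, since otherwise one could flip a coordinate and stay in the span. Each span of this kind arises from at most $2^rr!$ sequences, so there are $2^{n^2-O(n\log n)}$ of them.

For each span, keep one generating set $T$. Choose a rational normal vector with no zero coordinate that is orthogonal to no $\pm1$ vector outside the span. At least a $2^{-n}$ fraction of these normals have the same sign pattern. Keep those, reflect coordinates to make the normals positive, and map $\{\pm1\}^n$ to $\{0,1\}^n$. ■

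*Proof of Theorem 1.3(ii).* Every $v\in T$ has $1\le|v|\le n-1$, so Lemma 4.1 applies to it. Group the triples according to the lifting that serves them and the vector $\sum_{v\in T}v$. There are at most $2^{\beta n}(r+1)^n$ groups. We bound each group by a polynomial argument, in the manner of Lovász's proof of set-pair inequalities [14].

For each triple in a group, Lemma 4.1 provides a linear functional $f_T$ on $\mathbb R^{M+1}$ that vanishes on $u^+(x)$ whenever $a(x)<b$, and is nonzero on $u^+(v)$ for all $v\in T$. Define
$$P_T(f)=\prod_{v\in T}f(u^+(v)).$$
This is a homogeneous polynomial of degree $r$ in the $M+1$ coordinates of $f$, and $P_T(f_T)\ne0$.

Let $T'\ne T$ belong to the same group. The centroid of $T'$ lies on the hyperplane of $T$, but $T'$ is not contained in that hyperplane. Some point of $T'$ therefore lies strictly below it, and so $P_{T'}(f_T)=0$.

The polynomials in a group are thus linearly independent, and there are at most $(M+1)^r$ of them. It follows that
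$$2^{n^2-O(n\log n)}\le2^{\beta n}(n+1)^n(M+1)^n.\qquad\blacksquare$$

### 4.2 Matching disjunctions

We need a standard sampling result for hyperplane arrangements [8, 16]. We include a proof because the dependence on the dimension matters.

**Lemma 4.3** *Given $N$ linear forms on $\mathbb R^d$ and $r\ge1$, the orthant $\mathbb R_+^d$ can be partitioned into at most $(O(rd^2\log(N+d)))^d$ classes so that, on each class, all but at most $N/r$ forms have constant sign in $\{-,0,+\}$.*

*Proof.* Sample $s=\lceil rd^2\ln(N+d)\rceil+1$ forms independently. Their zero sets subdivide the orthant into cones. Take a pulling triangulation, which adds no rays, and let the classes be the relative interiors of its cones.

Maximal simplicial cones correspond injectively to complete flags of faces. A flag is specified by $d$ sampled or coordinate hyperplanes and $d$ choices of side. There are therefore at most $2^d(2(s+d))^d$ classes.

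Over all samples, there are at most $(N+d)^{d-1}$ possible rays, and hence at most $(N+d)^{d^2}$ possible classes. A candidate on which more than $N/r$ forms change sign can occur only if none of them is sampled. This has probability at most $e^{-s/r}$. A union bound completes the proof. ■

*Proof of Theorem 1.4.* In both parts we apply Lemma 4.3 with $d=n+1$ and $r=\max\{1,N/(M-1)\}$. The operator reads the class of $a$. Since $\log N=O(n)$ below, this costs $\log r+O(\log n)$ bits per coefficient. At most $M-1$ forms change sign on a class.

(ii) Use the $2^n$ forms $a_0-a(x)$. Each point whose form changes sign is a term by itself. One further term is the convex hull of the points that are feasible throughout the class. Imposing the row on each term gives the integer hull.

(i) Use the forms
$$n(a_0-a(S))-ia_p,\qquad|S|\le H,\quad1\le p\le n,\quad0\le i\le n^2.\tag{7}$$
Their number satisfies $N\le2n^3(en/H)^H$.

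Refine the classes so that all forms $na_j-ia_p$, with $1\le j,p\le n$ and $0\le i\le n$, have constant sign. Applying Lemma 4.3 to these forms, with $r$ larger than their number, shows that this costs another $O(\log n)$ bits per coefficient. A class now determines the order of the items by decreasing weight, with ties broken by index.

The *head* of $x$ is the set of its first $\min\{H,|x|\}$ items in this order. Call $S$ *exceptional* if one of its forms (7) changes sign on the class. For each exceptional $S$, include the face of the cube whose vertices have head $S$. These are the terms used in [4]. Include one further term $Q^0$, the convex hull of all points that have a nonexceptional head and are feasible for some knapsack in the class.

Fix a knapsack $a'$ in the class and $w\ge0$, with integer optimum $W$. We use the following exchange observation. Suppose a 0-1 point $x$ has a head $S$ of size $H$ with last item $p$, and
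$$a'(x)\le a'_0+a'_p.\tag{8}$$
Deleting the least profitable item of $S$ makes $x$ feasible. Hence $(1-1/H)w^Tx\le W$.

Consider first an exceptional face intersected with the row. A vertex is either a feasible 0-1 point or has exactly one fractional coordinate, of weight at most $a'_p$. In the second case, rounding it up gives (8).

Now let $x$ be a generator of $Q^0$, with head $S$, feasible for a knapsack $a$ in the class. If $x=S$, the form (7) with $i=0$ shows that $x$ is feasible for $a'$.

Otherwise $|S|=H$. Let $p$ be the last item of $S$. For $j\in x\setminus S$, let $i_j$ be the largest integer in $[0,n]$ with $i_ja_p\le na_j$, and put $i=\sum_ji_j\le n^2$. The form (7) is nonnegative at $a$, and hence at $a'$. The refinement of the classes gives $na'_j\le(i_j+1)a'_p$. Therefore
$$a'(x\setminus S)\le\frac{i+n}n\,a'_p\le a'_0-a'(S)+a'_p,$$
which is (8). Every term thus contributes value at most $W/(1-\epsilon)$. ■

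## 5 Conclusion

For plain operators and $\epsilon n\to\infty$, Theorems 1.3 and 1.4 give the tradeoff
$$\beta+\log M=(1\pm o(1))\,\epsilon^{-1}\log(\epsilon n)\pm O(\log n).$$
To leading order, halving the number of multipliers costs one more bit of every coefficient. Bienstock's disjunction and the Lasserre hierarchy lie at the end of this tradeoff where little or nothing is read.

Our theorems are not lower bounds on extension complexity, and they do not give a negative answer to the question of Van Vyve and Wolsey. They show that a fully polynomial formulation of the form (1) must build much of the numerical data into its lifting.

The model allows only one row to depend on the instance free of charge. Further cuts, unless they arise from (1), belong to $K$ and are counted in $\beta$. We do not know whether similar bounds hold when polynomially many arbitrary valid inequalities may be added in the lifted space.
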